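\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\Cp}{\mathcal C}

\title{The Memory Capacity of a Finely Discretized Wizard Hat Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the stable stationary states of an infinite chain of neurons with
spacing $h$, Heaviside gain and a positive threshold. The neurons are coupled
by the function $Ae^{-a|x|}-e^{-|x|}$ with $A,a>1$. The capacity of the chain is
the exponential growth rate, per unit length, of the number of stable firing
patterns. We prove that it never exceeds $a+1$. For every positive threshold
below an explicit critical value, it converges to exactly $a+1$ as $h\to0$.
Above the critical value, only the all-off state exists for small $h$. Thus the
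limiting capacity is either zero or the sum of the two decay rates of the
coupling, except possibly at the critical threshold itself.
\end{abstract}

\section{Introduction}

Stationary solutions of the neural field equation
\begin{equation}\label{field}
\frac{\partial u(x,t)}{\partial t}+u(x,t)
=\int_{-\infty}^{\infty}w(x-y)\,\Theta(u(y,t)-u_T)\,dy
\end{equation}
are a standard model of working memory. Here $\Theta$ is the Heaviside
function, with $\Theta(0)=0$, and $u_T>0$ is the threshold. Amari~\cite{Amari}
found the stable pulses of (\ref{field}) for networks with lateral inhibition,
and states with several pulses were studied in~\cite{LTGE}. Guo and
Chow~\cite{GC1,GC2} analyzed the ``wizard hat'' connection function
\begin{equation}\label{hat}
w(x)=Ae^{-a|x|}-e^{-|x|},\qquad A>1,\quad a>1,
\end{equation}
allowing also a gain that rises above threshold. In their examples, only one
family of pulses was stable.

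At the end of~\cite{GC2}, they report very different behavior for a discretized
network. On an infinite chain with mesh size $h$, that network is
\begin{equation}\label{net}
\frac{du_i}{dt}+u_i=h\sum_{j\in\Z}w(h(i-j))\,\Theta(u_j-u_T).
\end{equation}
Their simulations with $h=0.1$ settled on wide pulses and multiple pulses with
no stable counterpart in the continuum. They estimated the mesh needed to
remove the wide pulses, and suggested that the brain might make use of such
states. This raises a question: how much information do the stable states of
(\ref{net}) hold, and how much of it remains as $h\to0$?

Two effects compete. A finer mesh gives each pulse more positions, worth about
$\ln(1/h)$ nats. But the mesh pins a pulse with a force of order $h$, while
pulses a distance $D$ apart repel with a force of order $e^{-D}$. Freely placed
pulses must therefore be about $\ln(1/h)$ apart. This rough argument suggests
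one nat per unit length.

In this paper, we show that the true limit is $a+1$ nats per unit length for
every threshold in an explicit interval $(0,u^*)$, and that it is zero above
$u^*$ (Theorem~\ref{main}). No mesh does better than $a+1$. The patterns that
approach this value are not sparse. They differ from one periodic train of
pulses by a bounded number of neurons in each pulse and each gap.

Bistable lattices are known to have exponentially many stationary states, and
the growth rate is called the spatial entropy~\cite{Keener,MS,CMV,HSV}. Those
results rely on weak coupling or on explicit local rules for the allowed
patterns. Neither is available as $h\to0$, when each neuron is driven by order
$1/h$ others. Guo and Yang~\cite{GY} announced a horseshoe of stationary
solutions for a continuum neural field. We know of no earlier determination of
the spatial entropy of a discretized neural field in the continuum limit.

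Our upper bound follows Buzzi's method for piecewise affine
maps~\cite{Buzzi,KR}. Most of the work is in the lower bound, which adapts
three classical ideas: Hopf's ergodicity argument for discontinuous hyperbolic
maps~\cite{LW}, the recurrence of cocycles with mean zero~\cite{Atkinson}, and
the closing of orbits by reflection~\cite{Devaney}. We prove the versions that
we need.

\section{Capacity of the discrete network}

A \emph{pattern} is a sequence $s\in\{0,1\}^{\Z}$. It produces the input
$u_i=h\sum_jw(h(i-j))s_j$, and it is \emph{stationary} if $s_i=\Theta(u_i-u_T)$
for all $i$. The \emph{margin} of a stationary pattern is $\inf_i|u_i-u_T|$. We
call the pattern \emph{stable} if its margin is positive. A perturbation that is
uniformly smaller than the margin switches no neuron, so it decays like
$e^{-t}$. Since $u_{i+1}-u_i=O(h)$, the margin of a nonconstant pattern is at
most of order $h$.

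Let $N(n)$ be the number of words $(s_1,\dots,s_n)$ that occur in stable
patterns. The \emph{capacity} is
\[
\Cp(h)=\lim_{n\to\infty}\frac{\ln N(n)}{nh}.
\]
The limit exists by subadditivity. We define $\Cp(h,\delta)\le\Cp(h)$ in the
same way, using only patterns with margin at least $\delta h$.

The positive zero of $w$ is $x_0=\ln A/(a-1)$. Set
\[
W_\infty=\int_0^\infty w=\frac Aa-1,\qquad
W_m=\int_0^{x_0}w=W_\infty+\frac{a-1}{a}e^{-x_0},
\]
and let $u^*=\max(W_m,2W_\infty)$.

\begin{theorem}\label{main}
Let $A>1$, $a>1$ and $u_T>0$.
\begin{enumerate}
\item[(i)] $\Cp(h)\le a+1$ for every $h>0$.
\item[(ii)] If $u_T<u^*$, then $\lim_{h\to0}\Cp(h)=a+1$. Moreover, for each
$\epsilon>0$ there is a $\delta>0$ such that $\Cp(h,\delta)\ge a+1-\epsilon$ for
all sufficiently small $h$.
\item[(iii)] If $u_T>u^*$, then $s\equiv0$ is the only stationary pattern for
all sufficiently small $h$.
\end{enumerate}
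\end{theorem}

To prove (i), we write the stationary equation as a recursion in space. For
$\sigma\in\{1,a\}$ let
\[
P^-_{i,\sigma}=h\sum_{j<i}e^{-\sigma h(i-j)}s_j,\qquad
P^+_{i,\sigma}=h\sum_{j\ge i}e^{-\sigma h(j-i)}s_j .
\]
Then $u_i=A(P^-_{i,a}+P^+_{i,a})-(P^-_{i,1}+P^+_{i,1})$, and a stationary pattern
obeys
\[
P^\pm_{i+1,\sigma}=e^{\pm\sigma h}\,(P^\pm_{i,\sigma}\mp hs_i),\qquad
s_i=\Theta(u_i-u_T).
\]
This is a piecewise affine map of $\R^4$ whose linear part has eigenvalues
$e^{\pm ah}$ and $e^{\pm h}$. The initial states lie in a bounded set. By
Lemma~\ref{count} of the Appendix, $N(n)\le C_\epsilon e^{((a+1)h+\epsilon)n}$
for every $\epsilon>0$, which gives (i).

For the other two parts we compare the network with the continuum. Let $r_s$ be
the step function equal to $s_i$ on $[hi-h/2,hi+h/2)$. The midpoint rule gives
\begin{equation}\label{mid}
u_i=(w*r_s)(hi)+O(h^2),
\end{equation}
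uniformly in $i$ and $s$. The one cell containing the cusp of $w$ also
contributes $O(h^2)$.

\section{Thresholds above the critical value}

Suppose that nonzero stationary patterns exist along a sequence $h\to0$. We
show that $u_T\le u^*$, which proves (iii).

Translate the patterns so that $s_0=1$. Along a subsequence, $r_s$ converges
weak-$*$ to a function $r$ with values in $[0,1]$, and $w*r_s$ converges locally
uniformly to $U=w*r$. By (\ref{mid}), the closed set $\mathcal A=\{U\ge u_T\}$
contains $0$, and $r=0$ almost everywhere outside it. Write $U=U^++U^-$, where
\[
U^\pm(x)=\int_0^\infty w(y)\,r(x\pm y)\,dy\le W_m .
\]
We may assume $u_T>W_m$. Then $U^\pm\ge u_T-W_m>0$ on $\mathcal A$.

Every component of the complement of $\mathcal A$ is bounded, since otherwise
$U^+$ or $U^-$ would vanish at its endpoint. On a component,
$U^-=C_ae^{-ax}-C_1e^{-x}$ with $C_a\ge0$, so $e^xU^-$ is nonincreasing. Hence
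$U^-$ is at least its value at the right endpoint. The same holds for $U^+$ and
the left endpoint. Therefore
\[
q:=\inf_{\R}\min(U^+,U^-)=\inf_{\mathcal A}\min(U^+,U^-)>0 .
\]
The average of $U^+$ over a long interval is $W_\infty$ times the average of
$r$, up to an error that tends to zero. Thus $0<q\le W_\infty$, and $A>a$.

Now let
\[
\nu(t)=e^{-x_0}\,\frac{a-1}{A-1}\,e^{-t(A-a)/(A-1)},\qquad
\int_0^\infty\nu=\frac{W_m-W_\infty}{W_\infty}.
\]
Since $-w(x_0+t)=e^{-x_0}(e^{-t}-e^{-at})$, a Laplace transform shows that
$\int_0^t\nu(\tau)w(t-\tau)\,d\tau=-w(x_0+t)$ for $t\ge0$. It follows that
\[
U^\pm(x)+\int_0^\infty\nu(t)\,U^\pm(x\pm(x_0+t))\,dt
=\int_0^{x_0}w(y)\,r(x\pm y)\,dy\le W_m .
\]
So $U^\pm\le W_m-q\int\nu$ everywhere. On $\mathcal A$ we have
$u_T\le\min(U^+,U^-)+\max(U^+,U^-)$. Taking the infimum over $\mathcal A$ gives
\[
u_T\le q+W_m-q\int\nu
=\Big(1-\frac q{W_\infty}\Big)W_m+\frac q{W_\infty}\,2W_\infty\le u^* .
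\]

\section{Periodic pulse trains}

We turn to (ii). Replacing $s$ by $1-s$ replaces $u_i$ by
$2W_\infty-u_i+O(h^2)$. This exchanges the thresholds $u_T$ and $2W_\infty-u_T$
and changes margins by $O(h^2)$. If $0<u_T<W_\infty$, the second threshold lies
in $(W_\infty,u^*)$. It is therefore enough to treat
\begin{equation}\label{range}
u_T>0,\qquad W_\infty\le u_T<u^* .
\end{equation}

\subsection{A resonant train}

Let $l,g>0$ and $p=l+g$. Divide the line into intervals centered at the points
$jp$. Interval $j$ is a \emph{pulse} of length $2l$ if $j$ is even, and a
\emph{gap} of length $2g$ if $j$ is odd. Let $z_j$ be the \emph{edge} between
intervals $j$ and $j+1$.

Let $r$ be the indicator function of the pulses, $\phi_\sigma=e^{-\sigma|x|}*r$,
and $U=w*r=A\phi_a-\phi_1$. With $x$ measured from the center of an interval,
\begin{equation}\label{phi}
\phi_\sigma=\frac{2\sinh\sigma l}{\sigma\sinh\sigma p}\cosh\sigma x
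\ \text{ on a gap},\qquad
\phi_\sigma=\frac2\sigma-\frac{2\sinh\sigma g}{\sigma\sinh\sigma p}\cosh\sigma x
\ \text{ on a pulse}.
\end{equation}
At the left edge of a pulse, $\phi_\sigma$ has slope
$c_\sigma=2/(\coth\sigma l+\coth\sigma g)$. This increases with $\sigma$, so the
slope of $U$ there is $c=Ac_a-c_1>0$.

The function $R(t)=\sinh at/\sinh t$ increases from $a$ to $\infty$ on
$(0,\infty)$. From $\tanh t<\tanh at<a\tanh t$ we get
\begin{equation}\label{R}
\frac{R(2t)}{R(t)}=\frac{\cosh at}{\cosh t}<R(t)<a\,\frac{\cosh at}{\cosh t}.
\end{equation}

\begin{lemma}\label{train}
Under (\ref{range}), there are $l,g>0$ with
\begin{equation}\label{res}
R(2p)=A\,R(g)^2
\end{equation}
such that $U>u_T$ inside the pulses and $U<u_T$ inside the gaps.
\end{lemma}

\begin{proof}
By (\ref{R}), $R(2g)<AR(g)^2$. So (\ref{res}) defines $l>0$ as a continuous
function of $g>0$. The value of $U$ at the edges is
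\[
\Phi(g)=W_\infty+\frac Aa\,\frac{\sinh a(l-g)}{\sinh ap}-\frac{\sinh(l-g)}{\sinh p}.
\]
As $g\to0$, $l$ has a positive limit and $\Phi\to2W_\infty$. As $g\to\infty$,
$2l\to x_0$ and $\Phi\to W_m$. In between there is a point with $l=g$, where
$\Phi=W_\infty$. Hence $\Phi(g)=u_T$ for some $g$.

On a gap, $U=B_a\cosh ax-B_1\cosh x$ with $B_a,B_1>0$, and
$U'=(aB_aR(x)-B_1)\sinh x$. If $a^2B_a\ge B_1$, then $U$ increases on $[0,g]$.
Otherwise $U(0)<0<u_T$, and $U$ first decreases and then increases. In both
cases $U<u_T$ on $[0,g)$.

On a pulse, $U=2W_\infty-B_a'\cosh ax+B_1'\cosh x$. By
(\ref{phi})--(\ref{res}),
\[
\frac{a^2B_a'}{B_1'}=\frac{aA\,R(g)}{R(p)}=\frac{a\cosh ap}{R(g)\cosh p}>1 .
\]
So $U$ decreases on $[0,l]$, and $U>u_T$ on $[0,l)$.
\end{proof}

We fix this train from now on. Constants $C$ may depend on it.

\subsection{Matching conditions at the edges}

Let $\eta$ be a sequence with $|\eta_j|\le K$, and lengthen interval $j$ by
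$h\eta_j$. We keep the names $r$, $\phi_\sigma$, $U$ for the perturbed
functions. Since $-\phi_\sigma''+\sigma^2\phi_\sigma=2\sigma r$, the quantity
\[
H=\frac{(\phi_\sigma')^2-\sigma^2\phi_\sigma^2}{4\sigma}+r\phi_\sigma
\]
takes a constant value $H_j$ on interval $j$. At edge $j$ we have
$\phi_\sigma=(-1)^j(H_j-H_{j+1})$.

Seen from edge $j$, edge $i$ moves by at most $Kh|i-j|$. The values of
$\phi_\sigma$ and $\phi_\sigma'$ at edge $j$ are exponentially convergent sums
over the edges. Differentiating these sums twice in $h$ gives
$H_j=H_j|_{h=0}+h\chi_j+O(h^2)$ with $\chi$ bounded, uniformly in $j$ and $\eta$.

To find $\chi$, consider a gap $j$. There $\phi_\sigma=B\cosh\sigma(x-x_c)$, with
$x_c$ inside the gap and $H_j=-\sigma B^2/4$. Its length is therefore
\[
2g+h\eta_j=\frac1\sigma\sum_\pm\cosh^{-1}\frac{H_{j\pm1}-H_j}{B}.
\]
Differentiating at $h=0$ gives
\[
c_\sigma\eta_j=\chi_{j-1}+\chi_{j+1}+\Big(\frac{4\cosh\sigma g}{\sigma B}-2\Big)\chi_j ,
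\]
with $B$ as in (\ref{phi}). Replacing $r$ by $1-r$ exchanges pulses and gaps and
changes each $H_j$ by a constant, so the pulses obey the same formula with $l$
and $g$ exchanged. Put $\rho_{j,\sigma}=\sinh\sigma g$ for even $j$ and
$\rho_{j,\sigma}=\sinh\sigma l$ for odd $j$. Both cases simplify to
\begin{equation}\label{jac}
\chi_{j-1}+m_{j,\sigma}\chi_j+\chi_{j+1}=c_\sigma\eta_j,\qquad
m_{j,\sigma}=2\cosh(\sigma p)\,\frac{\rho_{j+1,\sigma}}{\rho_{j,\sigma}} .
\end{equation}
The substitution $\chi_j=\rho_{j,\sigma}\psi_j$ turns the left side into
$\rho_{j+1,\sigma}(\psi_{j-1}+2\cosh(\sigma p)\psi_j+\psi_{j+1})$. Thus
(\ref{jac}) has a unique bounded solution, and its Green's function is bounded
by $Ce^{-p|i-j|}$.

Let $\kappa=c_1/c$, so that $1+\kappa=Ac_a/c$. Write $X=A\chi/c$ for $\sigma=a$
and $Y=\chi/c$ for $\sigma=1$. Then
\begin{equation}\label{edge}
\begin{aligned}
X_{j-1}+m_{j,a}X_j+X_{j+1}&=(1+\kappa)\eta_j,\\
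Y_{j-1}+m_{j,1}Y_j+Y_{j+1}&=\kappa\eta_j .
\end{aligned}
\end{equation}
With
\[
E_j=X_j-Y_j,\qquad d_j=E_{j+1}-E_j,
\]
the value of $U$ at edge $j$ is $u_T-(-1)^jch\,d_j+O(h^2)$. We call
$b_j=\frac12-|d_j|$ the \emph{clearance} of that edge. This calculation gives a
criterion for stability on the lattice.

\begin{lemma}\label{lattice}
Let $K,\delta>0$ and let $h$ be sufficiently small. Suppose that $|\eta_j|\le K$,
that all perturbed lengths are multiples of $h$, and that the bounded solution
of (\ref{edge}) has $b_j\ge\delta$ for all $j$. Place the edges halfway between
neurons. Then $s_i=r(hi)$ is a stationary pattern with margin at least
$c\delta h/2$.
\end{lemma}

\begin{proof}
On each interval, $U$ is $O(h)$-close in $C^1$ to a translate of the unperturbed
profile, and $U''$ is bounded. Outside fixed small neighborhoods of the edges,
$U-u_T$ has the correct sign and is bounded away from zero, by
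Lemma~\ref{train}. Inside them $U$ is monotone, so it suffices to check the two
neurons at distance $h/2$ from each edge. At these neurons, (\ref{mid}) gives
$(2s_i-1)(u_i-u_T)\ge ch\,b_j-O(h^2)$.
\end{proof}

\section{Constructing stable patterns}

The perturbed lengths are multiples of $h$ exactly when $\eta_j\in\beta_j+\Z$,
where $\beta_j=-2l/h$ for even $j$ and $\beta_j=-2g/h$ for odd $j$. The mesh now
enters only through these \emph{offsets} $\beta_j\in\T=\R/\Z$. We must find many
bounded solutions of (\ref{edge}) with uniformly positive clearance.

\subsection{The edge recursion}

Let $\beta\in\T^\Z$ be any sequence of offsets. The \emph{state} at time $j$ is
$\xi_j=(X_{j-1},X_j,Y_{j-1},Y_j)$. Subtracting the two equations (\ref{edge})
gives
\begin{equation}\label{d}
d_j=d_{j-1}+\eta_j-L_j,\qquad L_j=2E_j+m_{j,a}X_j-m_{j,1}Y_j .
\end{equation}
Exactly one \emph{digit} $\eta_j\in\beta_j+\Z$ puts $d_j$ in
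$[-\frac12,\frac12)$, and the same is true going backward. So each state
$\xi=\xi_0$ in the slab $\Sigma=\{|d_{-1}|<\frac12\}\subset\R^4$ has a unique
two-sided orbit with $d_j\in[-\frac12,\frac12)$. The difficulty is that these
orbits need not be bounded.

Put $F=\kappa X-(1+\kappa)Y$. Then $X=(1+\kappa)E-F$ and $Y=\kappa E-F$, so $L_j$
is a linear form in $(E_j,F_j)$. Eliminating $\eta$ from (\ref{edge}) gives
\[
F_{j-1}+F_{j+1}=-\gamma_jE_j+\mu_jF_j,
\]
where $\gamma_j=\kappa(1+\kappa)(m_{j,a}-m_{j,1})$ and
$\mu_j=\kappa m_{j,a}-(1+\kappa)m_{j,1}$ depend only on the parity of $j$. Since
$m_{0,\sigma}/c_\sigma=\sinh(2\sigma p)/(2\sinh^2\sigma g)$, condition
(\ref{res}) says precisely that
\[
\mu_0=0 .
\]
In other words, the train has a neutral mode of twice its period. It also
follows that $m_{0,a}>m_{0,1}$, so $\gamma:=\gamma_0>0$.

For even $j$ let $V_j=F_{j+1}-F_{j-1}=-2F_{j-1}-\gamma E_j$. The vector
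\[
o_j=(d_{j-1}+d_j,\;V_j)=(E_{j+1}-E_{j-1},\;F_{j+1}-F_{j-1})
\]
measures how far the orbit is from being symmetric about pulse $j$. We will cut
orbits where $o_j$ is small and join them to reflected orbits.

Now let $\beta$ have period two. We use $(d,E,F,V)=(d_{-1},E_0,F_0,V_0)$ as
coordinates and identify $\T$ with $[-\frac12,\frac12)$. The map
$T:\xi_0\mapsto\xi_2$ consists of the following substitutions, performed in
order:
\begin{equation}\label{moves}
\begin{aligned}
&d\leftarrow d+\beta_0-L_0(E,F)\bmod1,\qquad
E\leftarrow E+d,\qquad V\leftarrow V+\gamma d,\\
&d\leftarrow d+\beta_1-L_1\big(E,\tfrac12(V-\gamma E)\big)\bmod1,\\
&F\leftarrow-F-\gamma_1E+\tfrac12\mu_1(V-\gamma E),\qquad
E\leftarrow E+d,\qquad V\leftarrow-V-\gamma d .
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{walk}
V\circ T^2-V=\gamma G,\qquad G=d_0+d_1-d_2-d_3 .
\end{equation}
So the only unbounded component of $o_j$ performs a one-dimensional walk with
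bounded steps. This is the reason for choosing the resonant train.

To average over $E$ and $F$, we compactify the line. Let $\mathbb K\subset\R$ be
the countable field generated by $\kappa$ and the $m_{j,\sigma}$. Let $\B$ be
the compact group of additive homomorphisms $\mathbb K\to\T$, with its Haar
probability measure. We identify $t\in\R$ with the homomorphism
$k\mapsto kt\bmod1$. By Weyl's criterion, $\R$ is dense and equidistributed in
$\B$. Multiplication by elements of $\mathbb K$ and reduction mod $1$ extend
continuously to $\B$. Hence (\ref{moves}) defines $T$ on both
\[
\Omega=\T\times\B^2\times\R\qquad\text{and}\qquad\bar\Omega=\T\times\B^3 .
\]
Each substitution adds to one coordinate, or to its negative, a function of the
others. So $T$ is invertible and preserves the product Haar measure on both
spaces.

Let $\omega\in\B^3$, and let it evolve by (\ref{moves}) with $d$ held at zero.
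For $\xi\in\Sigma$, the orbit of $\xi+\omega$ is the sum of this evolution and
the real orbit of $\xi$ with modified offsets $\beta^\omega\in\T^\Z$. Here
$\beta^\omega_j$ is $\beta_j$ minus the value of $L_j$ on the evolution of
$\omega$. The two orbits have the same $d_j$. If $\omega\in\B^2\times\{0\}$, they
also have the same $o_j$.

We prove the following properties in the Appendix.
\begin{enumerate}
\item The states in a unit ball of $\R^4$ with prescribed digits
$\eta_0,\dots,\eta_n$ have volume at most $Ce^{-(a+1)pn}$ (Lemma~\ref{clear}).
\item There is a $\delta_0>0$ such that, for every $\epsilon_0>0$, the set
\[
S=\{\,|o_0|<\epsilon_0,\ \ b_j>\delta_0e^{-p|j|/2}\text{ for all }j\in\Z\,\}
\]
has positive measure in $\Omega$ (Lemma~\ref{positive}).
\item Almost every point of $S$ returns to $S$ infinitely often under $T^2$
(Theorem~\ref{recur}).
\end{enumerate}

\subsection{Joining orbits by reflection}

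Let $n$ be even, and let $\mathcal W$ be a finite set of words
$(\eta_0,\dots,\eta_n)$ that share their first digit and share their last digit.
Given any words $\eta^{(i)}\in\mathcal W$, $i\in\Z$, define for $0\le j\le n$
\begin{equation}\label{concat}
\eta_{in+j}=\eta^{(i)}_j\quad(i\text{ even}),\qquad
\eta_{in+j}=\eta^{(i)}_{n-j}\quad(i\text{ odd}).
\end{equation}

\begin{theorem}\label{blocks}
For all offsets $\beta$ of period two and every $\epsilon>0$, there are an even
$n$, a $\delta>0$ and such a set $\mathcal W$, with $\eta_j\in\beta_j+\Z$ and
$|\mathcal W|\ge e^{(a+1-\epsilon)pn}$, having the following property. For every
sequence (\ref{concat}), the bounded solution of (\ref{edge}) has $b_j\ge\delta$
for all $j$.
\end{theorem}

\begin{proof}
We take $\epsilon_0<1$ small in terms of $\delta_0$, as specified at the end. By
properties 2 and 3 and the Borel--Cantelli lemma, the measures of the sets
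$S\cap T^{-2k}S$ have an infinite sum. So for infinitely many $n=4k$, the larger
set
\[
S_n=\{\,|o_0|,|o_n|<\epsilon_0,\ \
b_j>\delta_0e^{-p\min(|j|,|n-j|)/2}\text{ for }-1\le j\le n\,\}
\]
has measure at least $2n^{-2}$. This set is open in $\Omega$, because the
substitutions (\ref{moves}) are continuous where the clearances are positive.
By the equidistribution of $\R^2$ in $\B^2$, there is a unit square in the real
$(E,F)$-plane over which the real points of $S_n$ have volume at least $n^{-2}$.
These points form a set of bounded diameter.

By (\ref{moves}), the orbits of any two of them differ by $O(n)$ in $E$ and $V$,
and by $O(n^2)$ in $F$, up to time $n+2$. We can therefore divide the points
into $O(n^{10})$ classes, in each of which $\eta_0$ and $\eta_n$ are constant
while $\xi_0$ and $\xi_n$ vary by at most $\epsilon_0$. Take the class of largest
volume, and let $\mathcal W$ be the set of its words. By property 1,
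\[
|\mathcal W|\ge c(\epsilon_0)\,n^{-12}e^{(a+1)pn}
\]
with $c(\epsilon_0)>0$. This exceeds $e^{(a+1-\epsilon)pn}$ if $n$ is large.

For each word, choose an orbit from the class that produces it. Join these
orbits as in (\ref{concat}), using $0\le j<n$, to form bounded sequences
$\tilde X,\tilde Y$. They satisfy (\ref{edge}) except at the indices $in$ and
$in-1$. At those indices the error is at most $C\epsilon_0$, since the orbits are
close to each other and nearly symmetric at both ends.

Let $\Delta_j$ be the distance from $j$ to $n\Z$. By the bound on the Green's
function, the bounded solution of (\ref{edge}) differs from
$(\tilde X,\tilde Y)$ by at most $C\epsilon_0e^{-p\Delta_j}$, with $C$
independent of $n$. Its clearances thus satisfy
\[
b_j\ge\delta_0e^{-p(\Delta_j+1)/2}-C\epsilon_0e^{-p\Delta_j}.
\]
We choose $\epsilon_0$ so that $C\epsilon_0\le\frac12\delta_0e^{-p/2}$. Then
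$\delta=\frac12\delta_0e^{-p(n+1)/2}$ has the required property.
\end{proof}

\subsection{The limiting capacity}

Suppose that the second assertion of Theorem~\ref{main}(ii) fails. Then there
are $\epsilon>0$ and $h_k\to0$ with $\Cp(h_k,1/k)<a+1-2\epsilon$. Along a
subsequence, the offsets $\beta(h_k)$ converge in $\T^2$ to some $\beta$. Apply
Theorem~\ref{blocks} to this $\beta$.

To each sequence (\ref{concat}), add the small representative of
$\beta(h_k)-\beta$. This changes the clearances by $o(1)$, uniformly, and the new
sequences share a bound $K$. For large $k$, Lemma~\ref{lattice} turns all of them
into stationary patterns with margin at least $c\delta h_k/4$.

Let interval $0$ begin at neuron $1$. Different choices of $M$ consecutive words
then give different patterns within a length $Mn(p+Kh_k)+O(1)$. Hence
\[
\Cp(h_k,c\delta/4)\ge\frac{\ln|\mathcal W|}{n(p+Kh_k)}\ge a+1-\epsilon-o(1),
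\]
which is a contradiction. Together with (i), this proves (ii).

\section{Discussion}

For $0<u_T<u^*$, refining the mesh does not remove the extra states of the
discrete network. Their margins shrink in proportion to $h$, but their growth
rate per unit length tends to $a+1$. The simulation in~\cite{GC2} used $A=1.8$,
$a=1.6$ and $u_T=0.124$. For these values $u^*\approx0.266$, and the limit is
$2.6$ nats, or about $3.75$ bits, per unit length.

By rescaling, the coupling $Ae^{-a|x|}-Be^{-b|x|}$ with $A>B>0$ and $a>b>0$ has
limiting capacity $a+b$ for positive thresholds below its critical value. The
synaptic strengths and the threshold decide whether the network stores anything.
The amount stored depends only on the two ranges, and adding neurons cannot
raise it above $a+b$.

This ceiling depends on the exponential tails. Suppose instead that $w$ is a
difference of Gaussians, and that (\ref{field}) has a pulse of width $2x_T$ with
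$w(0)>0>w(2x_T)$. Its edges have slope $w(0)+|w(2x_T)|$, so rounding its width to
the mesh gives a pattern with margin at least $w(0)h/2-O(h^2)$. Copies separated
by a suitable distance $D=o(\ln(1/h))$ disturb one another by only $o(h)$.
Choosing the gaps freely in $[D,D+1]$ gives a capacity of at least
$\ln\lfloor1/h\rfloor/(D+O(1))$, which tends to infinity.

Our proof has some limits. It gives no rate of convergence and does not cover
$u_T=u^*$. The counting argument for (i) also applies to a finite chain, but the
lower bound is proved for the infinite one. Finally, we have treated only the
Heaviside gain, which is the one used in the simulations of~\cite{GC2}. With
their nonsaturating gain, the spatial recursion has different linear parts on
pulses and gaps, and we do not know the limiting capacity.

\section{Appendix: Properties of the edge recursion}

By a \emph{quantizer} we mean a nondecreasing step function $\R\to\R$, continuous
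from the left or from the right, whose jumps have size one and lie in a single
coset of $\Z$.

\begin{lemma}\label{count}
Consider the recursion
\[
\xi_{j+1}=\Lambda_j\xi_j+\eta_j\zeta_j,\qquad\eta_j=Q_j(\lambda_j\cdot\xi_j)
\]
in $\R^4$, where the $Q_j$ are quantizers. Suppose that the matrices $\Lambda_j$
and vectors $\zeta_j,\lambda_j$ have period two, and that $\Lambda_1\Lambda_0$ has
eigenvalues $e^{\pm2ap},e^{\pm2p}$ for some $p>0$. Then, for every $\epsilon>0$,
the states in a unit ball produce at most $C_\epsilon e^{((a+1)p+\epsilon)n}$
words of length $n$. The constant is independent of the ball and of the
quantizers.
\end{lemma}

\begin{proof}
Fix an even $M$. In coordinates that diagonalize $\Lambda_1\Lambda_0$, tile
$\R^4$ by cubes of side $\theta\le1$. Let $\xi^*$ be a reference point of a cube
and $\xi$ any other point of it. For $0\le j<M$, their digits differ by integers
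bounded in terms of $M$. Hence
\[
\lambda_j\cdot\xi_j=\lambda_j\cdot\xi_j^*+\ell_j(\xi-\xi^*)+\tau .
\]
Here $\ell_j$ is a fixed linear form, and $\tau$ depends only on the earlier
digit differences and lies in a finite set $\mathcal T_M$.

The values of $\ell_j(\xi-\xi^*)$ at which $Q_j$ can jump lie in a translate of
$\Z-\mathcal T_M$. Distinct points of this set are separated by a positive
distance depending only on $M$. If $\theta$ is small in terms of $M$, at most one
such value is attained on the cube for each $j$. By induction on $j$, the first
$M$ digits are then determined by whether $\xi$ is below, on or above each of at
most $M$ hyperplanes. In $\R^4$ this leaves at most $(2M+1)^4$ words.

For each word, the image of the corresponding part of the cube lies in a box with
sides $\theta e^{\pm apM}$, $\theta e^{\pm pM}$. This box meets at most
$36e^{(a+1)pM}$ cubes. So one cube produces at most
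$(36(2M+1)^4e^{(a+1)pM})^k$ words of length $kM$. Taking $M$ large finishes the
proof.
\end{proof}

The solutions of (\ref{jac}) with $\eta=0$ are spanned by
$\chi_j=(-1)^j\rho_{j,\sigma}e^{\pm\sigma pj}$. Thus Lemma~\ref{count} applies to
the edge recursion, forward and backward in time, with arbitrary offsets. These
solutions satisfy
$\chi_{j+1}-\chi_j=(-1)^{j+1}\sinh(\sigma p)\,e^{\pm\sigma z_j}$. We may therefore
choose linear coordinates $v=(v_a,v_1,v_{-1},v_{-a})$ on $\R^4$ with the following
property. If two states differ by $v$ and are evolved with the same digits, then
their values of $d_j$ differ by
\begin{equation}\label{normal}
(-1)^j\,\mathbf n_j\cdot v,\qquad
\mathbf n_j=(e^{az_j},e^{z_j},e^{-z_j},e^{-az_j}).
\end{equation}
No two of the vectors $\mathbf n_j$ are parallel, and none has a zero entry. We
call $\{v_{-1}=v_{-a}=0\}$ the \emph{unstable} plane, $\{v_1=v_a=0\}$ the
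\emph{stable} plane, and $\{v_{-1}=v_1,\ v_{-a}=v_a\}$ the \emph{even} plane. The
even plane consists of the homogeneous solutions with $o_0=0$.

\begin{lemma}\label{clear}
Let $D$ be a unit ball. Let $\Pi$ be a translate of the even plane, of the unstable
plane if $j\ge0$, or of the stable plane if $j<0$. Then for $t>0$,
\[
\mathrm{area}\{\xi\in\Sigma\cap\Pi\cap D:\ b_j\le t\}\le Ct\,e^{p|j|/4}.
\]
Also, the states in $\Sigma\cap D$ with given digits $\eta_0,\dots,\eta_n$ have
volume at most $Ce^{-(a+1)pn}$. The constant does not depend on $D$, $\Pi$ or the
offsets.
\end{lemma}

\begin{proof}
Let $j\ge0$ and fix the digits $\eta_0,\dots,\eta_j$. By (\ref{normal}), the map
$\xi\mapsto(d_{j-1},d_j)$ is affine on $\Pi$. Up to a constant factor, the
absolute value of its determinant is asymptotic to
\[
e^{az_j+z_{j-1}}\big(1-e^{-(a-1)(z_j-z_{j-1})}\big)\ge C^{-1}e^{(a+1)pj}.
\]
The condition $0\le b_j\le t$ confines $(d_{j-1},d_j)$ to a set of area at most
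$2t$. So for large $j$, each word contributes area at most $Cte^{-(a+1)pj}$. For
the finitely many remaining $j$ the same bound holds, because $d_j$ is a
nonconstant affine function on $\Pi$ and $D$ is bounded.

Summing over words, with $\epsilon=p/4$ in Lemma~\ref{count}, gives the first
estimate. The case $j<0$ is the same with time reversed. The second estimate
follows by taking $t=\frac12$ for a single word and integrating over the
translates of the unstable plane.
\end{proof}

\begin{lemma}\label{positive}
If $\delta_0$ is small enough, then $S$ has positive measure in $\Omega$ for every
$\epsilon_0>0$.
\end{lemma}

\begin{proof}
Fix $\omega\in\B^2\times\{0\}$ and a digit $\eta_0\in\beta_0^\omega+\Z$. Consider
the real state with $E_{-1}=E_0=F_{-1}=0$ and $F_0=-\eta_0/(m_{0,a}-m_{0,1})$. By
(\ref{d}), it has $d_{-1}=d_0=0$ and $o_0=0$. On a ball of fixed radius about this
state, the digit at time $0$ is constant. So $o_0$ is affine there, and its level
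sets are translates of the even plane.

Those with $|o_0|$ small meet the ball in discs of area at least some fixed
$c_0>0$. By Lemma~\ref{clear}, the part of such a disc on which one of the
clearance conditions fails has area at most $C\delta_0\sum_je^{-p|j|/4}$. This is
less than $c_0/2$ for small $\delta_0$, independently of $\omega$. Hence
$\{\xi\in\Sigma:\xi+\omega\in S\}$ has positive volume for every $\omega$, and
Fubini's theorem completes the proof.
\end{proof}

We next show that the walk (\ref{walk}) has no drift. We use a standard fact
about functions of bounded variation \cite[Theorem 3.77]{AFP}. If $f$ is such a
function on an open subset of $\R^4$ and $\mathcal H$ is a hyperplane, then the
restriction of the measure $\nabla f$ to $\mathcal H$ is the product of the jump
of $f$, the unit normal, and three-dimensional measure on $\mathcal H$.

\begin{lemma}\label{drift}
Let $G_M=\sum_{k=0}^{M-1}G\circ T^{2k}$. Then $\int_{\bar\Omega}|G_M|=o(M)$ as
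$M\to\infty$.
\end{lemma}

\begin{proof}
By Birkhoff's theorem, the forward and backward averages of $G$ under $T^2$
converge, almost everywhere and in $L^1(\bar\Omega)$, to the same bounded function
$\bar G$. Every $d_j$ is uniformly distributed, so $\int\bar G=\int G=0$. It
suffices to show that $\bar G$ is constant.

For almost every $\omega\in\B^3$, both averages equal $f(\xi)=\bar G(\xi+\omega)$
at almost every $\xi\in\Sigma$. Fix such an $\omega$, use the offsets
$\beta^\omega$, and let $D$ be an open ball whose closure lies in $\Sigma$.

Let $v$ be one of the two stable coordinate vectors, and let $t$ be small. If
$\xi$ and $\xi+tv$ have the same digits for all $j\ge0$, their forward averages
agree by (\ref{normal}). If their digits first differ at time $j\ge0$, then
(\ref{normal}) gives $b_j(\xi)\le C|t|e^{-pj}$. By Lemma~\ref{clear}, the states
in $D$ with this property have volume at most $C|t|e^{-3pj/4}$. Summing over $j$,
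\[
\int_D|f(\xi+tv)-f(\xi)|\,d\xi\le C|t| .
\]
Thus $\partial_vf$ is a finite measure on $D$.

Only finitely many words of each length occur on $D$. So for each $j$ there is a
finite union $\mathcal H_j$ of hyperplanes with normal $\mathbf n_j$ such that
$b_j$ is bounded away from zero on compact subsets of $D\setminus\mathcal H_j$. On
a compact set that avoids $\mathcal H_0,\dots,\mathcal H_J$, only the times $j>J$
contribute to the integral when $t$ is small. The mass of $\partial_vf$ off these
hyperplanes is therefore at most $Ce^{-3pJ/4}$. Hence $\partial_vf$ is
concentrated on $\bigcup_{j\ge0}\mathcal H_j$.

The same argument with backward averages applies to the two unstable coordinate
vectors. Their derivatives are finite measures concentrated on
$\bigcup_{j\le-2}\mathcal H_j$. So $f$ has bounded variation on $D$, and
$\nabla f$ is concentrated on the two families of hyperplanes.

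Let $\mathcal H$ belong to the first family. It meets the second family in a set
of three-dimensional measure zero. By the fact quoted above, the unstable
derivatives of $f$ give $\mathcal H$ no mass. But the normal of $\mathcal H$ has
nonzero unstable entries, so the jump of $f$ across $\mathcal H$ vanishes. The
second family is treated in the same way. Hence $\nabla f=0$, and $f$ is constant
almost everywhere on the connected set $\Sigma$.

By Fubini's theorem, for almost all $d,d'\in\T$ we have
$\bar G(d,\cdot+\tau)=\bar G(d',\cdot)$ in $L^1(\B^3)$ for almost every
$\tau\in\R^3$. Translation is continuous in $L^1$ and $\R^3$ is dense in $\B^3$,
so this holds for all $\tau\in\B^3$. Therefore $\bar G$ is constant.
\end{proof}

\begin{theorem}\label{recur}
Almost every point of a measurable subset of $\Omega$ returns to that subset
infinitely often under $T^2$.
\end{theorem}

\begin{proof}
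Otherwise there is a set $\mathcal N$ of measure $\alpha>0$ whose images under
the powers of $T^2$ are disjoint. We may assume that $|V|\le R_0$ on
$\mathcal N$. Fix $M$, and let $R_1>R_0+2\gamma M$. The set $\{|V|\le R_1\}$ has
finite measure, so almost every orbit from $\mathcal N$ visits it only finitely
often.

For $0\le i<M$, follow the points $T^{2(i+kM)}\xi$, $k=0,1,\dots$, until they first
leave this set. They start with $|V|\le R_0+2\gamma M$, and by (\ref{walk}) each
step changes $V$ by $\gamma G_M$. We sum over $k$ and $i$, integrate over
$\xi\in\mathcal N$, and use the disjointness of the images. This gives
\[
\alpha M\,(R_1-R_0-2\gamma M)\le\gamma\int_{\Omega\cap\{|V|\le R_1\}}|G_M| .
\]
The function $G_M$ is bounded and almost everywhere continuous on $\bar\Omega$.
Divide by $2R_1$ and let $R_1\to\infty$. The equidistribution of $\R$ in $\B$
yields $\alpha M/2\le\gamma\int_{\bar\Omega}|G_M|$. For large $M$ this contradicts
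Lemma~\ref{drift}.
\end{proof}

\end{document}
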